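\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mK}{{\mathsf{K}}}
\newcommand{\tr}{{\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
On the Stationary Points of Dynamic Output Feedback:
A Short Proof by Orthogonality
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
What a policy gradient method can learn is determined by the stationary points of its cost. For the linear quadratic regulator with dynamic output feedback (\texttt{dLQR}), Duan, Cao, Zheng, and Zhao proved that there is at most one observable stationary point, and that it is an observer-based controller in optimal coordinates. Existing proofs solve the coupled gradient equations and substitute the solution into block-wise Lyapunov equations. We give a short, self-contained proof of the full theorem that needs neither computation. The key observation is that, at such a point, the costate of the controller is an invertible linear image of the estimation error. Stationarity then becomes the orthogonality principle of least squares, from which the controller and both Riccati equations can be read off. A brief additional argument shows that the observable stationary point, when it exists, is the unique global minimizer.
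\end{abstract}

\section{Introduction}

Policy gradient methods in reinforcement learning search directly over the parameters of a controller, and can in general be expected to find only a stationary point. Linear quadratic control is a standard setting in which to ask how good that point is. With full state feedback, the cost of the linear quadratic regulator (LQR) is gradient dominated, so its stationary point is globally optimal \cite{fazel2018global}.

Partial observation calls for dynamic controllers, whose landscape is more involved. For linear quadratic Gaussian (LQG) control, Hyland and Bernstein expressed the first-order conditions as the optimal projection equations \cite{hyland1984optimal}. Zheng, Tang, and Li showed that controllable and observable stationary points of full order are globally optimal \cite{zheng2021analysis}. Convex lifting extends this conclusion to nondegenerate controllers \cite{zheng2023benign}, and a recent frequency-domain argument rules out spurious local minima \cite{zheng2026nospurious}. These results concern a cost that does not depend on the coordinates of the controller.

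This paper concerns the dynamic output-feedback LQR (\texttt{dLQR}), where the controller starts from a random state and its coordinates do affect the cost. The main theorem of Duan, Cao, Zheng, and Zhao \cite[Theorem 2]{duan2022case} gives the only possible observable stationary point in closed form. Their proof follows the pattern of \cite{zheng2021analysis}. It solves three coupled gradient equations in terms of two Schur complements, substitutes the solution into six block-wise Lyapunov equations, and combines the results to identify the coordinates and two Riccati equations. The journal version \cite{duan2024landscape} takes the same route, and treats one of the Riccati equations by a separate argument based on policy iteration. We know of no simpler proof in the literature. The later study \cite{duan2026observer} imposes the observer structure instead of deriving it.

We identify the coordinates first, before anything is known about the controller matrices. Specifically,
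\begin{enumerate}
\item We prove the whole of \cite[Theorem 2]{duan2022case} from elementary linear algebra. The proof solves no coupled matrix equations and substitutes no controller formula into a block-wise Lyapunov equation. It uses no result of \cite{duan2022case,duan2024landscape} and no LQG or Riccati theory.
\item As a supplement, we show that the observable stationary point is the unique global minimizer. Its optimality was left for future work in \cite{duan2022case}, and sufficient conditions are discussed in \cite{duan2024landscape}.
\end{enumerate}
The tools are classical: costates \cite{bryson1975applied}, the orthogonality principle behind the Kalman filter \cite{kalman1960new}, and completion of squares \cite{astrom1970introduction}. Remark~\ref{remark.credit} identifies the steps shared with earlier proofs.

Section~\ref{sec.problem} states the problem, and Section~\ref{sec.orthogonality} writes stationarity as orthogonality. Section~\ref{sec.cost} describes the cost at an observable stationary point, and Section~\ref{sec.structure} presents the theorems. Section~\ref{sec.conclusion} concludes. All proofs are in the Appendix.

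\textbf{Notation:} The spectral radius and trace are written $\rho(\cdot)$ and $\Tr(\cdot)$, and a matrix is stable if its spectral radius is less than one. We write $Z\succ0$ ($Z\succeq0$) if $Z$ is symmetric and positive definite (semidefinite). The invertible $n\times n$ matrices form the group $\mathrm{GL}_n$, with identity $I_n$. The $n\times n$ blocks of a $2n\times2n$ matrix $Z$ are $Z_{ij}$.

\section{Problem Statement}
\label{sec.problem}

This section recalls the setting of \cite{duan2022case}.

\subsection{Linear Quadratic Control}

The plant is
\begin{equation}
\label{eq.plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, and $y_t\in\mathbb{R}^d$. Each step costs $x_t^\tr Qx_t+u_t^\tr Ru_t$, where $Q\succeq0$ and $R\succ0$. The input is generated by a full-order controller
\begin{equation}
\label{eq.controller}
\xi_{t+1}=A_\mK\xi_t+B_\mK y_t,\qquad u_t=C_\mK\xi_t,
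\end{equation}
with state $\xi_t\in\mathbb{R}^n$ and parameters $\mK=(A_\mK,B_\mK,C_\mK)$. The joint state $\bar x_t=(x_t,\xi_t)\in\mathbb{R}^{2n}$ has a random initial value, whose second moment $X=\E\,\bar x_0\bar x_0^\tr$ does not depend on $\mK$. We keep the hypotheses of \cite[Theorem 2]{duan2022case} throughout.

\begin{assumption}
\label{assumption.main}
The pair $(A,B)$ is controllable, the pairs $(C,A)$ and $(Q^{1/2},A)$ are observable, $C$ has full row rank, and $X\succ0$.
\end{assumption}

\subsection{The \texttt{dLQR} Problem}

In closed loop, $\bar x_{t+1}=M\bar x_t$ with
\[
M=\begin{bmatrix}A&BC_\mK\\ B_\mK C&A_\mK\end{bmatrix}.
\]
Let $\mathbb{K}$ be the open set of controllers for which $M$ is stable. For $\mK\in\mathbb{K}$, the cost incurred from $\bar x_0$ is
\[
V_\mK(\bar x_0):=\sum_{t=0}^\infty\left(x_t^\tr Qx_t+u_t^\tr Ru_t\right)=\bar x_0^\tr P_\mK\bar x_0,
\]
where $P_\mK\succeq0$ is the unique solution of
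\begin{equation}
\label{eq.lyapunov}
P_\mK=\begin{bmatrix}Q&0\\0&C_\mK^\tr RC_\mK\end{bmatrix}+M^\tr P_\mK M.
\end{equation}

\begin{problem}[\texttt{dLQR}]
\label{problem.dLQR}
Minimize $J(\mK):=\E\,V_\mK(\bar x_0)=\Tr(P_\mK X)$ over $\mK\in\mathbb{K}$.
\end{problem}

An \emph{observable stationary point} is a controller $\mK\in\mathbb{K}$ such that $\nabla J(\mK)=0$ and $(C_\mK,A_\mK)$ is observable.

The similarity transformation by $T\in\mathrm{GL}_n$ is
\[
\mathscr{T}_T(\mK):=(TA_\mK T^{-1},\;TB_\mK,\;C_\mK T^{-1}).
\]
It only relabels the controller state. Hence it preserves stability and observability, and
\begin{equation}
\label{eq.relabel}
V_{\mathscr{T}_T(\mK)}(x,\xi)=V_\mK(x,T^{-1}\xi).
\end{equation}
An \emph{optimal transformation} of $\mK$ is a minimizer of $T\mapsto J(\mathscr{T}_T(\mK))$ over $\mathrm{GL}_n$.

\section{Orthogonality Formulation of Stationarity}
\label{sec.orthogonality}

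We work with trajectories instead of matrix blocks. A \emph{signal} is a sequence $a_t=\Gamma_t\bar x_0$, $t\ge0$, whose matrices $\Gamma_t$ are deterministic and decay geometrically. For $\mK\in\mathbb{K}$, the sequences $x$, $\xi$, $u$, and $y$ are signals. Define
\[
a^+_t:=a_{t+1},\qquad \ip{a}{b}:=\E\sum_{t=0}^\infty a_tb_t^\tr,
\]
and write $a\perp b$ if the matrix $\ip{a}{b}$ is zero. Constant matrices factor out as $\ip{D_1a}{D_2b}=D_1\ip{a}{b}D_2^\tr$, and separating the term $t=0$ gives
\begin{equation}
\label{eq.shift}
\ip{a}{b}=\E\,a_0b_0^\tr+\ip{a^+}{b^+}.
\end{equation}

The \emph{costates} $p$ and $q$ of the plant and the controller, and the residual $r$, are the signals
\[
\begin{bmatrix}p\\q\end{bmatrix}:=P_\mK\begin{bmatrix}x\\ \xi\end{bmatrix},
\qquad r:=Ru+B^\tr p^+.
\]
Multiplying \eqref{eq.lyapunov} on the right by $\bar x_t$ shows that, along every trajectory,
\begin{subequations}
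\begin{align}
p&=Qx+A^\tr p^++C^\tr B_\mK^\tr q^+,\label{eq.costate_p}\\
q&=C_\mK^\tr r+A_\mK^\tr q^+.\label{eq.costate_q}
\end{align}
\end{subequations}
In this notation, the known gradient formula \cite[Lemma 4]{duan2022case} says the following.

\begin{lemma}
\label{lemma.gradient}
A controller $\mK\in\mathbb{K}$ satisfies $\nabla J(\mK)=0$ if and only if
\begin{equation}
\label{eq.stationary}
q^+\perp\xi,\qquad q^+\perp y,\qquad r\perp\xi.
\end{equation}
\end{lemma}

\section{\texttt{dLQR} Cost at an Observable Stationary Point}
\label{sec.cost}

Define the \emph{estimate} $\hat x$ and the \emph{error} $e$ by
\[
H:=X_{12}X_{22}^{-1},\qquad \hat x:=H\xi,\qquad e:=x-\hat x.
\]
The matrix $H$ depends only on the initial distribution. It makes $\hat x_0$ the linear least-squares estimate of $x_0$ from $\xi_0$:
\begin{equation}
\label{eq.initial}
\E\,e_0\xi_0^\tr=0,\qquad \E\,e_0e_0^\tr=\Delta_X\succ0,
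\end{equation}
where $\Delta_X:=X_{11}-X_{12}X_{22}^{-1}X_{12}^\tr$, as in \cite{duan2024landscape}. The next result is the core of the proof. It shows that stationarity extends this orthogonality from time zero to the whole signal.

\begin{proposition}
\label{prop.split}
Let $\mK$ be an observable stationary point. Then $H$ is invertible, and there are $\hat P\succ0$ and $N\succ0$ such that, for all $x,\xi\in\mathbb{R}^n$,
\begin{equation}
\label{eq.split}
V_\mK(x,\xi)=x^\tr\hat Px+(x-H\xi)^\tr N(x-H\xi).
\end{equation}
The costates are $p=\hat Px+Ne$ and $q=-H^\tr Ne$. Moreover,
\begin{equation}
\label{eq.orthogonal}
\begin{gathered}
e\perp\hat x,\qquad e^+\perp\hat x,\qquad e^+\perp y,\\
Ru+B^\tr\hat Px^+\perp\hat x.
\end{gathered}
\end{equation}
\end{proposition}

In particular, no observable stationary point exists when $X_{12}$ is singular, which recovers \cite[Corollary 2]{duan2024landscape}.

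\begin{remark}[Relation to earlier proofs]
\label{remark.credit}
The proposition rests on the identities $q\perp\xi$ and $\E\,q_0\xi_0^\tr=0$. Both occur in matrix form in \cite{duan2022case}, where they are derived after the gradient equations have been solved. The first has an LQG counterpart in \cite{hyland1984optimal,zheng2021analysis}. Here they come directly from \eqref{eq.stationary} and are used to replace $q$ by $e$. This replacement is what removes the remaining computations. \hfill $\square$
\end{remark}

\section{Structure of Stationary Points}
\label{sec.structure}

Given $e\perp\hat x$, the other three relations in \eqref{eq.orthogonal} yield the observer structure, the observer gain, and the feedback gain, respectively. This leads to the theorem of Duan et al.

\begin{theorem}[{\cite[Theorem 2]{duan2022case}}]
\label{theorem.main}
Let Assumption~\ref{assumption.main} hold, and let $\mK^\star$ be an observable stationary point of Problem~\ref{problem.dLQR}.
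\begin{enumerate}[(a)]
\item Each of the Riccati equations
\begin{align}
\hat\Sigma&=\Delta_X+A\hat\Sigma A^\tr\nonumber\\
&\qquad-A\hat\Sigma C^\tr(C\hat\Sigma C^\tr)^{-1}C\hat\Sigma A^\tr,\label{eq.riccati_sigma}\\
\hat P&=Q+A^\tr\hat PA\nonumber\\
&\qquad-A^\tr\hat PB(R+B^\tr\hat PB)^{-1}B^\tr\hat PA\label{eq.riccati_P}
\end{align}
has exactly one positive definite solution. The gains
\begin{align}
L^\star&=A\hat\Sigma C^\tr(C\hat\Sigma C^\tr)^{-1},\label{eq.L}\\
K^\star&=(R+B^\tr\hat PB)^{-1}B^\tr\hat PA\label{eq.K}
\end{align}
make $A-L^\star C$ and $A-BK^\star$ stable.
\item The block $X_{12}$ is invertible, and $\mK^\star=\mathscr{T}_{T^\star}(\mK^\ddagger)$, where $T^\star=X_{22}X_{12}^{-1}$ and
\[
\mK^\ddagger=(A-BK^\star-L^\star C,\;L^\star,\;-K^\star).
\]
Hence there is no other observable stationary point.
\item The matrix $T^\star$ is the unique optimal transformation of $\mK^\ddagger$, and $-P_{\mK^\ddagger,12}^{-\tr}P_{\mK^\ddagger,22}=I_n$.
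\end{enumerate}
\end{theorem}

By (c), $T^\star$ equals $-X_{22}X_{12}^{-1}P_{\mK^\ddagger,12}^{-\tr}P_{\mK^\ddagger,22}$, which is the expression for the optimal transformation used in \cite{duan2022case}.

Theorem~\ref{theorem.main} does not say whether an unobservable controller can do better, or whether the infimum of $J$ is attained. The following supplement settles both points. It is not used in the proof of Theorem~\ref{theorem.main}.

\begin{theorem}
\label{theorem.global}
Under the hypotheses of Theorem~\ref{theorem.main}, $\mK^\star$ is the unique minimizer of $J$ over $\mathbb{K}$. With $\hat R:=R+B^\tr\hat PB$, the optimal cost is
\begin{equation}
\label{eq.value}
J^\star=\Tr(\hat PX_{11})+\Tr(\hat RK^\star\hat\Sigma{K^\star}^\tr).
\end{equation}
\end{theorem}

\begin{example}
Take $A=1.1$, $B=C=R=1$, $Q=5$, $X_{11}=X_{22}=1$, and $X_{12}=1/4$, as in \cite[Example 1]{duan2022case}. Then $H=1/4$, $\hat\Sigma=15/16$, $L^\star=1.1$, and $K^\star\approx0.944$, so that $\mK^\star\approx(-0.944,\,4.4,\,-0.236)$. The decomposition \eqref{eq.split} reads
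\[
V_{\mK^\star}(x,\xi)\approx6.038\,x^2+6.268\,(x-\xi/4)^2.
\]
Theorem~\ref{theorem.global} confirms the minimizer located by grid search in \cite{duan2022case}, and gives $J^\star\approx11.914$. \hfill $\square$
\end{example}

\section{Conclusion}
\label{sec.conclusion}

We have given an elementary proof of the theorem of Duan, Cao, Zheng, and Zhao on the observable stationary point of \texttt{dLQR}. Once the controller costate is recognized as a linear image of the estimation error, each gradient condition determines one controller matrix. The same orthogonality shows that this controller is the unique global minimizer. Unobservable stationary points are not classified by this argument.

\appendix

\subsection{A useful lemma on Riccati equations}

The following uniqueness lemma allows a singular input weight, so it covers both Riccati equations. Its proof uses the classical identity for the difference of two solutions; see, e.g., \cite{lancaster1995algebraic}. In this subsection only, $(A,B,Q,R)$ denotes arbitrary data with $Q\succeq0$, $R\succeq0$, and $R+B^\tr B\succ0$. For $Z\succ0$, put
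\[
K_Z:=(R+B^\tr ZB)^{-1}B^\tr ZA,\qquad A_Z:=A-BK_Z.
\]

\begin{lemma}
\label{lemma.riccati}
Let $Y\succ0$ and $Z\succ0$ satisfy $Y=Q+A^\tr YA_Y$ and $Z=Q+A^\tr ZA_Z$. If $A_Y$ is stable, then $Z=Y$.
\end{lemma}

\begin{proof}
Since $B^\tr ZA_Z=RK_Z$, every gain $G$ satisfies
\[
Z=Q+G^\tr RK_Z+(A-BG)^\tr ZA_Z.
\]
The choice $G=K_Z$ gives $A_Z^\tr ZA_Z\preceq Z$, so the powers of $A_Z$ are bounded. The choice $G=K_Y$ gives the first equation below. Exchanging $Y$ and $Z$ and transposing gives the second:
\begin{align*}
Z&=Q+K_Y^\tr RK_Z+A_Y^\tr ZA_Z,\\
Y&=Q+K_Y^\tr RK_Z+A_Y^\tr YA_Z.
\end{align*}
Thus $Z-Y=(A_Y^\tr)^k(Z-Y)A_Z^k$ for all $k$, and the right side tends to zero.
\end{proof}

\subsection{Proof of Lemma \ref{lemma.gradient}}

\begin{proof}
On $\mathbb{K}$, equation \eqref{eq.lyapunov} is a nonsingular linear system with coefficients polynomial in $\mK$, so $P_\mK$ is smooth. Let $\delta P$ be its derivative in a direction $(\delta A_\mK,\delta B_\mK,\delta C_\mK)$. Differentiate \eqref{eq.lyapunov}, and evaluate the resulting quadratic forms at the unperturbed state $\bar x_t$:
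\begin{multline*}
\bar x_t^\tr\delta P\,\bar x_t-\bar x_{t+1}^\tr\delta P\,\bar x_{t+1}\\
=2q_{t+1}^\tr(\delta A_\mK\,\xi_t+\delta B_\mK\,y_t)+2r_t^\tr\delta C_\mK\,\xi_t.
\end{multline*}
Sum over $t$ and take expectations. The left side telescopes to $\Tr(\delta P\,X)$, the derivative of $J$. Hence the gradients in $A_\mK$, $B_\mK$, and $C_\mK$ are $2\ip{q^+}{\xi}$, $2\ip{q^+}{y}$, and $2\ip{r}{\xi}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.split}}

\begin{proof}
First, $P:=P_\mK$ is positive definite. Indeed, a trajectory of zero cost has $u=0$ and hence $Q^{1/2}A^tx_0=0$ for all $t$, so $x_0=0$. Then $y=0$ and $C_\mK A_\mK^t\xi_0=u_t=0$ for all $t$, so $\xi_0=0$.

By \eqref{eq.stationary}, equation \eqref{eq.costate_q} gives $q\perp\xi$, and equation \eqref{eq.controller} gives $q^+\perp\xi^+$. Therefore, by \eqref{eq.shift},
\[
0=\E\,q_0\xi_0^\tr=P_{12}^\tr X_{12}+P_{22}X_{22}.
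\]
That is, $P_{22}=-P_{12}^\tr H$. Since $P_{22}\succ0$, the square matrix $H$ is invertible.

Put $N:=H^{-\tr}P_{22}H^{-1}\succ0$ and $\hat P:=P_{11}-N$, so that
\[
P=\begin{bmatrix}\hat P+N&-NH\\-H^\tr N&H^\tr NH\end{bmatrix}.
\]
This gives \eqref{eq.split} and the formulas for $p$ and $q$. Setting $\xi=H^{-1}x$ in \eqref{eq.split} shows that $\hat P\succ0$.

Since $q=-H^\tr Ne$ with $H^\tr N$ invertible, we may replace $q$ by $e$ in $q\perp\xi$, $q^+\perp\xi$, and $q^+\perp y$. As $\hat x=H\xi$, the first three relations in \eqref{eq.orthogonal} follow. The fourth holds because $Ru+B^\tr\hat Px^+=r-B^\tr Ne^+$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem.main}}

\begin{proof}
Apply Proposition~\ref{prop.split} to $\mK^\star$. Then $X_{12}=HX_{22}$ is invertible and $T^\star=H^{-1}$. Write $\mathscr{T}_H(\mK^\star)=(F,L,-K)$, so that
\[
\hat x^+=F\hat x+Ly,\qquad u=-K\hat x.
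\]
Let $\hat\Sigma:=\ip{e}{e}$. Both $\hat\Sigma\succeq\Delta_X$ and $\ip{\hat x}{\hat x}\succeq HX_{22}H^\tr$ are positive definite.

\emph{Step 1: The controller.} Substituting $x=e+\hat x$ in \eqref{eq.plant} gives
\begin{gather*}
e^+=(A-LC)e+[A-BK-LC-F]\hat x,\\
Ru+B^\tr\hat Px^+=B^\tr\hat PAe+[B^\tr\hat P(A-BK)-RK]\hat x.
\end{gather*}
By \eqref{eq.orthogonal}, both left sides and $e$ are orthogonal to $\hat x$, so both square brackets vanish. Thus $F=A-BK-LC$, the gain $K$ is given by \eqref{eq.K}, and
\begin{equation}
\label{eq.triangular}
x^+=(A-BK)x+BKe,\qquad e^+=(A-LC)e.
\end{equation}
Since $y=Ce+C\hat x$, the remaining relation in \eqref{eq.orthogonal} reads
\begin{equation}
\label{eq.innovation}
0=\ip{e^+}{y}=(A-LC)\hat\Sigma C^\tr.
\end{equation}
As $C$ has full row rank, $L$ is given by \eqref{eq.L}.

\emph{Step 2: The Riccati equations.} By \eqref{eq.shift}, \eqref{eq.initial}, \eqref{eq.triangular}, and \eqref{eq.innovation},
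\[
\hat\Sigma=\Delta_X+\ip{e^+}{e^+}=\Delta_X+A\hat\Sigma(A-LC)^\tr,
\]
which is \eqref{eq.riccati_sigma}. Next, start the closed loop from any $x_0$ and from $\xi_0=H^{-1}x_0$. Then $e=0$ by \eqref{eq.triangular}, so $p=\hat Px$ and $q=0$ along this trajectory. Hence \eqref{eq.costate_p} gives
\[
\hat P=Q+A^\tr\hat P(A-BK),
\]
which is \eqref{eq.riccati_P}.

The triangular system \eqref{eq.triangular} is the stable closed loop in the coordinates $(x,e)$, so $A-BK$ and $A-LC$ are stable. Lemma~\ref{lemma.riccati}, applied to $(A,B,Q,R)$ and to $(A^\tr,C^\tr,\Delta_X,0)$, shows that $\hat P$ and $\hat\Sigma$ are the only positive definite solutions. Thus $\mathscr{T}_H(\mK^\star)=\mK^\ddagger$, and both $H$ and $\mK^\ddagger$ depend only on the problem data. This proves (a) and (b).

\emph{Step 3: The optimal transformation.} By \eqref{eq.relabel} and \eqref{eq.split},
\[
V_{\mK^\ddagger}(x,\xi)=x^\tr\hat Px+(x-\xi)^\tr N(x-\xi),
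\]
so $P_{\mK^\ddagger,22}=N=-P_{\mK^\ddagger,12}^\tr$. For $T\in\mathrm{GL}_n$, put $D:=H-T^{-1}$. Then $x_0-T^{-1}\xi_0=e_0+D\xi_0$, and \eqref{eq.relabel} and \eqref{eq.initial} give
\[
J(\mathscr{T}_T(\mK^\ddagger))=J(\mK^\star)+\Tr(NDX_{22}D^\tr).
\]
The last term is positive unless $D=0$, that is, unless $T=T^\star$. This proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{theorem.global}}

\begin{proof}
We adapt the classical proof of the separation principle \cite{astrom1970introduction}. Let $x$, $\xi$, $u$, and $M$ now belong to an arbitrary $\mK\in\mathbb{K}$. Define the signals
\[
\varepsilon_t:=(A-L^\star C)^te_0,\qquad z:=\begin{bmatrix}x-\varepsilon\\ \xi\end{bmatrix}.
\]
By \eqref{eq.triangular}, $\varepsilon$ is the error that $\mK^\star$ would produce from the same initial state. Hence $\ip{\varepsilon}{\varepsilon}=\hat\Sigma$, and $\varepsilon^+\perp C\varepsilon$ by \eqref{eq.innovation}. From \eqref{eq.plant} and \eqref{eq.controller},
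\[
z^+=Mz+\begin{bmatrix}L^\star\\B_\mK\end{bmatrix}C\varepsilon,\qquad z_0=\begin{bmatrix}H\\I_n\end{bmatrix}\xi_0.
\]
Thus \eqref{eq.shift} and \eqref{eq.initial} give $\ip{\varepsilon}{z}=(A-L^\star C)\ip{\varepsilon}{z}M^\tr$. Both outer factors are stable, so $\varepsilon\perp z$.

By \eqref{eq.riccati_P} and \eqref{eq.K},
\begin{multline*}
x_t^\tr Qx_t+u_t^\tr Ru_t=x_t^\tr\hat Px_t-x_{t+1}^\tr\hat Px_{t+1}\\
+(u_t+K^\star x_t)^\tr\hat R(u_t+K^\star x_t).
\end{multline*}
Write $u+K^\star x=K^\star\varepsilon+w$, where $w:=[K^\star\;\;C_\mK]z$ is orthogonal to $\varepsilon$. Summing over $t$ and taking expectations yields
\[
J(\mK)=J^\star+\Tr(\hat R\ip{w}{w}),
\]
with $J^\star$ as in \eqref{eq.value}. For $\mK=\mK^\star$ we have $u=-K^\star(x-\varepsilon)$, so $w=0$. Hence $\mK^\star$ is a global minimizer.

Now let $\mK$ be any minimizer. Then $\ip{w}{w}=0$. Since $X\succ0$, the signal $w$ vanishes for every initial state. Take $x_0=0$ and any $\xi_0$ with $C_\mK A_\mK^t\xi_0=0$ for all $t$. Then $x=0$ and $u=0$, so $K^\star\varepsilon=0$, and consequently
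\[
\varepsilon^+=(A-BK^\star-L^\star C)\varepsilon.
\]
The controller $\mK^\ddagger$ is observable, being similar to $\mK^\star$. It follows that $0=\varepsilon_0=-H\xi_0$, so $\xi_0=0$. Thus $\mK$ is observable. It is also stationary, because $\mathbb{K}$ is open, and Theorem~\ref{theorem.main} gives $\mK=\mK^\star$.
\end{proof}

\end{document}
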